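# Minimax Estimation and Detection of Information Divergence on Hyperplane Tree Partitions

Claude

*Autonomous unpublished manuscript*

**Abstract**

This work determines how accurately the information divergence $D(P\|Q)$ can be estimated from $n$ samples of each distribution under a tree model. The likelihood ratio is assumed to be bounded away from zero and infinity, and constant on the $k$ leaves of an unknown partition of $\mathbb R^d$ made by recursive hyperplane cuts. For $d\ge2$, $k\ge4$, $d^3k\le n^{1-\gamma}$ with $\gamma>0$ fixed, and $n$ large, the minimax absolute error is of order $dk\log n/n+n^{-1/2}$. The first term is also the order of the smallest divergence that can be distinguished from zero, and of the minimax squared error for learning the whole likelihood ratio. These rates are the same whether $Q$ is arbitrary and unknown or is known to be uniform on a cube. Thus, already in the plane, detection is as hard as learning. In the plane we also show that testing uniformity at a small fixed total variation distance requires at least of order $k/\log^2k$ samples, whereas $\sqrt k$ samples are known to suffice, up to logarithms, for axis-parallel cuts.

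*Key words:* Information divergence estimation, data-dependent partitions, tree-structured partitions, growth function, minimax rates, unpredictable paths.

## 1. Introduction

For probability measures $P$ and $Q$ on $\mathbb R^d$, the information divergence is the supremum of its values on finite measurable partitions,

$$D(P\|Q)=\sup_\pi D_\pi(P\|Q),\qquad D_\pi(P\|Q)=\sum_{A\in\pi}P(A)\log\frac{P(A)}{Q(A)}.\tag{1}$$

In the estimation problem one observes independent i.i.d. samples $X_1,\dots,X_n$ from $P$ and $Y_1,\dots,Y_n$ from $Q$. Formula (1) suggests learning a partition from the data and evaluating the divergence on its cells.

Wang et al. (2005) developed this idea for statistically equivalent intervals. Silva and Narayanan (2010) proved strong consistency for general partition schemes, including trees with hyperplane cuts. They controlled the estimation error through the growth function of Lugosi and Nobel (1996), and they proposed the study of distribution-free rates of convergence. Later work gave concentration bounds for rectangular partitions (Luo and Mehrotra, 2018) and rates under smoothness conditions on the likelihood ratio (Nguyen et al., 2010; Holzmann and Meister, 2026).

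The growth function measures the cost of learning a partition. The divergence is a single number, and there are good reasons to expect that it can be obtained more cheaply. Integral functionals of smooth densities can be estimated with an error smaller than the squared error of the best density estimate (Birgé and Massart, 1995). When the $k$ cells are known, the plug-in bias can be reduced by a logarithmic factor (Han et al., 2016; Bu et al., 2018).

For deciding whether the divergence is zero, the known savings are polynomial. About $\sqrt k$ samples suffice to test uniformity on $k$ known cells (Paninski, 2008) or on $k$ unknown intervals (Diakonikolas et al., 2015). The same holds up to logarithms for $k$ unknown axis-parallel rectangles in any fixed dimension (Diakonikolas et al., 2019). If $Q$ is also unknown, about $k^{6/7}$ samples suffice for rectangles (Diakonikolas et al., 2024).

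In this work we show that these savings disappear when the cuts may be tilted. For trees with $k$ leaves in $\mathbb R^d$, the usual bound on the logarithm of the growth function is of order $dk\log n$. Assume that the likelihood ratio is bounded away from zero and infinity, and that $d\ge2$, $k\ge4$ and $d^3k\le n^{1-\gamma}$. We prove that $dk\log n/n$ is the exact order of the cost of learning the ratio, of detecting a nonzero divergence and, together with the parametric term $n^{-1/2}$, of estimating the divergence.

Lower bounds that equate or nearly equate testing with learning are known for Boolean function classes (Blais et al., 2021; Chen et al., 2026). They concern membership in a class under an unknown, adversarial distribution. Here the null hypothesis is a single known distribution, the uniform one on a square or cube.

Section 3 gives a distribution-free oracle inequality for a partition-based estimator (Theorem 1), using established tools. The main contribution is the lower bound of Section 4 (Theorem 2). It hides the signal in thin slabs whose orientations follow an *unpredictable path*. Such paths are due to Benjamini et al. (1998) and Häggström and Mossel (1998), and Arias-Castro et al. (2008) used them to hide a trail in a lattice. We run the path in the space of hyperplanes, where its bounded speed prevents the slabs from crossing and keeps the tree small.

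Section 5 states the minimax result (Theorem 3). Section 6 applies these results to approximation classes and to testing in total variation, and removes the restriction on $k$ when $d\ge9$ is fixed. Some proofs are placed in the appendices.

## 2. Preliminaries

Logarithms are natural unless a base is shown. We write $a\asymp b$ when $a/b$ lies between two positive constants.

### 2.1. Hyperplane Trees and Their Complexity

For a collection $\mathcal A$ of finite partitions, $\mathcal M(\mathcal A)$ denotes the largest number of cells. The *growth function* $\Delta^*_N(\mathcal A)$ is the largest number of distinct partitions that $\mathcal A$ induces on $N$ points.

A *hyperplane tree* starts from $\mathbb R^d$ and repeatedly splits one cell by a closed halfspace and its complement. Let $\mathcal T_{d,k}$ be the collection of the resulting partitions with at most $k$ leaves. There are at most $4^k$ tree shapes, and a halfspace labels $N$ points in at most $2N^d$ ways (Cover, 1965). Hence

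$$\mathcal M(\mathcal T_{d,k})\le k,\qquad \Delta_N^*(\mathcal T_{d,k})\le(8N^d)^k.\tag{2}$$

### 2.2. Models and Minimax Criteria

Fix a known constant $B>1$. A pair $(P,Q)$ is *$B$-bounded* if $P\ll Q$ and $r=dP/dQ$ takes values in $[1/B,B]$. We consider two models:

- $\mathcal P(d,k)$ is the set of $B$-bounded pairs for which $r$ is constant on each cell of some $\pi\in\mathcal T_{d,k}$. The measure $Q$ is arbitrary.
- $\mathcal U(d,k)\subset\mathcal P(d,k)$ is the submodel in which $Q$ is the uniform distribution $U$ on $[0,1]^d$.

For a model $\mathcal P$, the minimax risks for estimating the divergence and for learning the ratio are

$$R_n(\mathcal P)=\inf_{\hat D}\sup_{\mathcal P}\mathbb E\big|\hat D-D(P\|Q)\big|,\qquad S_n(\mathcal P)=\inf_{\hat r}\sup_{\mathcal P}\mathbb E\int(\hat r-r)^2\,dQ.$$

The *detection threshold* $T_n(\mathcal P)$ is the infimum of the numbers $a>0$ for which some test of $P=Q$ against $D(P\|Q)\ge a$, within $\mathcal P$, has worst-case error probabilities that sum to at most $1/2$.

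### 2.3. Three Auxiliary Inequalities

We write $\|P-Q\|_{TV}=\sup_A|P(A)-Q(A)|$. Let $P$ be random with ratio $r$, and let $r'$ be an independent copy of $r$. The second moment method (Ingster and Suslina, 2003) rests on

$$\|\mathbb EP^n-Q^n\|_{TV}\le\tfrac12\sqrt{\chi^2},\qquad 1+\chi^2=\mathbb E\Big(\int rr'\,dQ\Big)^n.\tag{3}$$

The following three facts are standard. The last is a discrete form of a lemma of Khas'minskii (1959).

**LEMMA 1.** *Suppose that $(Q,Q)\in\mathcal P$. Let $P$ be random, with $(P,Q)\in\mathcal P$ and $D(P\|Q)\ge a$ always, and with $\|\mathbb EP^n-Q^n\|_{TV}\le1/4$. Then $T_n(\mathcal P)\ge a$, $R_n(\mathcal P)\ge3a/16$ and $S_n(\mathcal P)\ge3a/32$.*

*Proof:* The $Y$ sample has the same law under both hypotheses. Every test therefore has error probabilities that sum to at least $3/4$, which proves the first claim. Applying this to the test $\hat D>a/2$ proves the second. For the third, use the test $\int(\hat r-1)^2dQ>a/4$ and the inequality $\int(r-1)^2dQ\ge D(P\|Q)$. □

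**LEMMA 2.** *Let $\sigma,\sigma'$ be independent vectors of independent uniform signs. If the matrix $M$ has operator norm at most $1/\sqrt2$, then $\mathbb E\exp(\sigma^\top M\sigma')\le\exp(\sum_{ij}M_{ij}^2)$.*

*Proof:* Let $Z$ be an independent standard Gaussian vector. Using $\cosh x\le e^{x^2/2}$ twice,

$$\mathbb Ee^{\sigma^\top M\sigma'}\le\mathbb Ee^{|M\sigma'|^2/2}=\mathbb Ee^{Z^\top M\sigma'}\le\mathbb Ee^{|M^\top Z|^2/2}=\det(\mathrm{Id}-MM^\top)^{-1/2}.$$

It remains to note that $-\frac12\log(1-x)\le x$ on $[0,1/2]$. □

**LEMMA 3.** *Let $\psi_1,\dots,\psi_m\ge0$ be adapted to a filtration $(\mathcal F_i)_{i\ge0}$. If $\mathbb E[\sum_{j>i}\psi_j\mid\mathcal F_i]\le\alpha<1$ for $0\le i<m$, then $\mathbb E\prod_i(1+\psi_i)\le1/(1-\alpha)$.*

*Proof:* Expand the product. Summing out the largest index repeatedly gives $\mathbb E\sum_{i_1<\dots<i_p}\psi_{i_1}\cdots\psi_{i_p}\le\alpha^p$. Now sum over $p\ge0$. □

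## 3. The Penalized Partition Estimator

The estimator combines the variational formula $D(P\|Q)=\sup_f\{\int f\,dP-\int e^f dQ+1\}$, used by Nguyen et al. (2010), with a complexity penalty. Penalized trees were used for mutual information by Silva and Narayanan (2012).

Let $\mathcal A_1,\mathcal A_2,\dots$ be countable collections of measurable partitions of an arbitrary measurable space, with $\mathcal M(\mathcal A_k)<\infty$. For $n\ge2$ put

$$N=\lfloor n/2\rfloor,\qquad \Lambda=8B^5,\qquad H_k=\log\Delta^*_{2n}(\mathcal A_k)+\mathcal M(\mathcal A_k)\log n+k.$$

Let $\mathcal G_k$ consist of the functions that are constant on the cells of some $\pi\in\mathcal A_k$ and take values among $N+1$ equally spaced points from $-\log B$ to $\log B$. The first half of the data selects a partition and its values,

$$(\hat k,\hat f)\in\arg\min_{k\ge1,\ f\in\mathcal G_k}\Big\{\frac2N\sum_{i\le N}\big(e^{f(Y_i)}-f(X_i)\big)+\frac{13\Lambda H_k}N\Big\}.\tag{4}$$

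A minimizer exists, since $H_k\to\infty$ and the sum takes finitely many, uniformly bounded values for each $k$. The second half gives the estimate

$$\hat D_n=\frac1{n-N}\sum_{i>N}\big(\hat f(X_i)-e^{\hat f(Y_i)}+1\big).\tag{5}$$

**THEOREM 1.** *For a $B$-bounded pair, let $D=D(P\|Q)$ and*

$$\Gamma_n=\inf_{k\ge1}\ \inf_{\pi\in\mathcal A_k}\Big\{D-D_\pi(P\|Q)+\frac{H_k}n\Big\}.$$

*There is a constant $C_B$, depending only on $B$, such that*

$$\mathbb E|\hat D_n-D|\le C_B\big(\Gamma_n+\sqrt{D/n}\big),\qquad \mathbb E\int(e^{\hat f}-r)^2dQ\le C_B\Gamma_n.$$

*(Proof in Appendix A.)*

From now on, $\mathcal A_k$ consists of the trees in $\mathcal T_{d,k}$ whose cuts have rational coefficients. The indicator of any closed halfspace is a pointwise limit of indicators of rational ones, so this restriction does not change the supremum of $D_\pi$. By (2), for a universal constant $C$,

$$\Gamma_n\le\inf_{k\ge1}\ \inf_{\pi\in\mathcal T_{d,k}}\Big\{D-D_\pi(P\|Q)+C\,\frac{dk\log n}n\Big\}.\tag{6}$$

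## 4. Lower Bound Analysis

This section shows that the complexity term in (6) cannot be avoided, even by a test that knows $Q$.

**Definition 1.** *A distribution $Q$ is $\mu$-regular if there is a nondegenerate parallelepiped $K$, with uniform distribution $U_K$, such that $\frac\mu2U_K(A)\le Q(A)\le\mu U_K(A)$ for all Borel sets $A\subset K$.*

The uniform distribution on a cube is 1-regular. Any distribution with a density that is positive and continuous at some point is $\mu$-regular for some $\mu>0$.

**THEOREM 2.** *There is a universal constant $\tau_0$ with the following property. Let $d\ge2$ and $0<\delta\le1/2$, and let $Q$ be $\mu$-regular. Assume $k\ge4$ if $Q(K)=1$, and $k\ge4d+7$ otherwise. Suppose that*

$$\tau=\frac{\mu n\delta^2}{d^3k\log^2k}\ge\tau_0.$$

*Then there is a random distribution $P$ such that:*

a) *$dP/dQ$ takes values in $\{1-\delta,1,1+\delta\}$ and is constant on the cells of some $\pi\in\mathcal T_{d,k}$;*

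b) $\dfrac{dk\log\tau}{48\,n}\le D(P\|Q)\le\dfrac{dk\log\tau}{6\,n}$;

c) $\|\mathbb EP^n-Q^n\|_{TV}\le\tau^{-1/5}$.

The proof occupies the rest of the section. The signal is placed on about $k/6$ thin slabs. Slabs with independent orientations would cross and cut the space into too many cells, while parallel slabs would reveal a common direction. We let the orientation drift at bounded speed, with fresh randomness at every scale.

### 4.1. A Random Family of Disjoint Slabs

Fix an integer $m\ge1$ and a thickness $0<\rho\le1/2$. After an affine change of coordinates we may assume that $K=I\times[0,4m]$, where $I=[-1,1]^{d-1}$. Points of $K$ are written $(u,y)$. The affine functions on $I$ form a $d$-dimensional space, which we equip with the norm $\|\ell\|=\max_I|\ell|$.

Let $L=\lfloor\log_2m\rfloor+1$, and let $a_0,\dots,a_{L-1}$ be positive weights with sum at most one. Let $\xi_{s,b}$, for $0\le s<L$ and $b\ge1$, be independent and uniform on the unit ball of this norm. Following the dyadic construction of Häggström and Mossel (1998), define $\ell_0=0$ and

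$$\ell_i=\ell_{i-1}+2+\sum_{s=0}^{L-1}a_s\,\xi_{s,\lceil i/2^s\rceil},\qquad 1\le i\le m.\tag{7}$$

For all $i<j$ and $u\in I$,

$$j-i\le\ell_j(u)-\ell_i(u)\le3(j-i).\tag{8}$$

The slabs

$$A_i=\{(u,y):u\in I,\ \ell_i(u)\le y<\ell_i(u)+\rho\}$$

are therefore disjoint subsets of $K$. They satisfy $w/2\le Q(A_i)\le w$, where $w=\mu\rho/(4m)$.

Cut $A_i$ into two parts of equal $Q$-mass by a hyperplane parallel to the graph of $\ell_i$. Let $g_i$ equal $1$ on the lower part, $-1$ on the upper part and $0$ elsewhere. With independent uniform signs $\sigma_i$, define

$$\frac{dP}{dQ}=1+\delta\sum_{i=1}^m\sigma_ig_i,\qquad \lambda=n\delta^2w.\tag{9}$$

The $3m$ hyperplanes involved do not cross inside $K$. Hence the ratio is constant on the leaves of a tree with $3m+1$ leaves if $Q(K)=1$. Otherwise, $2d$ additional cuts first isolate $K$.

Put $J(t)=\frac12[(1+t)\log(1+t)+(1-t)\log(1-t)]$, so that $t^2/2\le J(t)\le t^2$. Since $D(P\|Q)=J(\delta)\sum_iQ(A_i)$,

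$$\frac{m\lambda}{4n}\le D(P\|Q)\le\frac{m\lambda}n.\tag{10}$$

Let primes denote an independent copy of the construction, and put

$$G_{ij}=\frac1w\int g_ig'_j\,dQ,\qquad \zeta_i=\min_{1\le j\le m}\|\ell_i-\ell'_j\|.$$

Each $g_i$ has mean zero, so (3) gives

$$1+\chi^2=\mathbb E\big(1+\delta^2w\,\sigma^\top G\sigma'\big)^n\le\mathbb E\exp(\lambda\,\sigma^\top G\sigma').\tag{11}$$

### 4.2. Unpredictability

Let $\mathcal F_i$ be generated by all the $\ell'_j$ and by those $\xi_{s,b}$ that appear in $\ell_1,\dots,\ell_i$. Then $\zeta_i$ is $\mathcal F_i$-measurable. For $1\le t\le m$ put $s(t)=\lfloor\log_2\frac{t+1}2\rfloor$ and $\beta_t=4/a_{s(t)}$.

**LEMMA 4.** *For $0\le i<i+t\le m$,*

$$\mathbb P(\zeta_{i+t}\le z\mid\mathcal F_i)\le\begin{cases}5t\,\min\{1,\beta_tz/t\}^d,&0<z\le1,\\[2pt] (6t/z)\min\{1,4\beta_tz/t\}^d,&1\le z\le t.\end{cases}$$

*Proof:* Let $s=s(t)$. Since $t\ge2^{s+1}-1$, the indices $i+1,\dots,i+t$ contain a full block $\{(b-1)2^s+1,\dots,b2^s\}$. The variable $\xi_{s,b}$ is independent of $\mathcal F_i$, and it enters $\ell_{i+t}$ with coefficient $a_s2^s\ge t/\beta_t$. Conditioning on all the other variables and comparing volumes of balls, we get

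$$\mathbb P(\|\ell_{i+t}-\ell\|\le z\mid\mathcal F_i)\le\min\{1,\beta_tz/t\}^d\tag{12}$$

for every $\mathcal F_i$-measurable affine function $\ell$ and every $z>0$.

Now let $z\le t$. We always have $\|\ell_{i+t}-\ell_i-2t\|\le t$. Hence $\|\ell_{i+t}-\ell'_j\|\le z$ is possible only if $\|\ell'_j-\ell_i-2t\|\le2t$. By (8), the indices $j$ with this property lie in an $\mathcal F_i$-measurable interval of at most $4t+1\le5t$ integers. A union bound gives the first inequality.

For $z\ge1$, divide this interval into at most $6t/z$ groups of at most $\lceil z\rceil$ consecutive indices. By (8), each $\ell'_j$ is within distance $3z$ of the first member of its group. Apply (12) to these first members with radius $4z$. □

### 4.3. The Overlap of Two Families

**LEMMA 5.** *Suppose that $\theta=4d\lambda\rho\le1/9$. Conditionally on both families of slabs,*

$$\mathbb E_{\sigma,\sigma'}\exp(\lambda\,\sigma^\top G\sigma')\le\prod_{i=1}^m\big(1+\psi(\zeta_i)\big),$$

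*where*

$$\psi(z)=e^\lambda\,\mathbb I\{z\le\theta\}+(\theta/z)^{3/2}\,\mathbb I\{\theta<z\le1\}+24\theta^2\min\{1,1/z\}.$$

*Proof: Size of the entries.* Let $\ell(u)=c_0+\sum_{p\ge1}c_pu_p$ and $S=\sum_{p\ge1}|c_p|$, so that $\|\ell\|=|c_0|+S$. Suppose that $\|\ell\|>2\rho$ and that $|\ell|<\rho$ somewhere on $I$. Then $|c_0|<S+\rho$, so $S>\|\ell\|/4$ and

$$\max_{p\ge1}|c_p|\ge\frac{\|\ell\|}{4d}.\tag{13}$$

Integrating along the coordinate with the largest slope shows that $\{|\ell|<\rho\}$ occupies at most a fraction $4d\rho/\|\ell\|$ of $I$. This bound is trivial when $\|\ell\|\le2\rho$.

The set $A_i\cap A'_j$ lies above $\{|\ell_i-\ell'_j|<\rho\}$, and its vertical sections have length at most $\rho$. Therefore

$$|G_{ij}|\le\frac{Q(A_i\cap A'_j)}w\le\min\Big\{1,\frac{4d\rho}{\|\ell_i-\ell'_j\|}\Big\}.\tag{14}$$

*Location of the entries.* If $G_{ij}\ne0$, then $|\ell_i(u)-\ell'_j(u)|<\rho$ for some $u$. By (8), for every index $j_0$,

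$$|j-j_0|<\|\ell_i-\ell'_{j_0}\|+\rho.\tag{15}$$

The same statement holds with rows and columns exchanged.

Call $(i,j)$ a *close pair* if $\|\ell_i-\ell'_j\|<1/2$. By (8), distinct close pairs occupy distinct rows and columns. By (15), all other entries in the row and column of a close pair vanish. Each close pair thus contributes a separate factor

$$\cosh(\lambda G_{ij})\le\cosh\big(\min\{\lambda,\theta/\zeta_i\}\big)\le1+\psi(\zeta_i),$$

where we used $\cosh x-1\le x^{3/2}$ on $[0,1]$.

*The remaining matrix.* Let $M$ be obtained from $\lambda G$ by deleting the rows and columns of the close pairs. A remaining row has $\zeta_i\ge1/2$. By (15) it has at most $2\zeta_i+2\le6\zeta_i$ nonzero entries, and by (14) each is at most $\theta/\zeta_i$ in absolute value. Hence

$$\sum_j|M_{ij}|\le6\theta,\qquad \sum_jM_{ij}^2\le6\theta^2/\zeta_i.$$

By symmetry the absolute column sums are also at most $6\theta$. The operator norm of $M$ is then at most $6\theta\le1/\sqrt2$. Lemma 2 bounds the contribution of $M$ by the product over the remaining rows of

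$$\exp(6\theta^2/\zeta_i)\le1+12\theta^2/\zeta_i\le1+\psi(\zeta_i).\qquad□$$

### 4.4. Final Argument

**PROPOSITION 1.** *Take $a_s=1/L$ for all $s$. There is a universal constant $c_0>0$ such that, if*

$$\kappa=d\lambda\rho\,e^{\lambda/d}L^2\le c_0,$$

*then the random distribution (9) satisfies $\chi^2\le\kappa$.*

*Proof:* We have $\theta L^2e^{\lambda/d}=4\kappa$, so Lemma 5 applies when $c_0\le1/36$. We verify the hypothesis of Lemma 3 for $\psi_i=\psi(\zeta_i)$. Fix $i$, write $\zeta=\zeta_{i+t}$, and take all probabilities conditionally on $\mathcal F_i$. Since $\beta_t=4L$ and $d\ge2$, Lemma 4 gives

$$\mathbb P(\zeta\le z)\le\frac{80L^2z^2}t\quad(z\le1),\qquad \mathbb P(\zeta\le z)\le\frac{1536L^2z}t\quad(1\le z\le t).$$

Using Lemma 4 once more for the first line, the three terms of $\psi$ are controlled by

$$\mathbb P(\zeta\le\theta)\le\frac{5(4L\theta)^d}t,$$

$$\mathbb E\big[\zeta^{-3/2}\mathbb I\{\zeta\le1\}\big]=\mathbb P(\zeta\le1)+\frac32\int_0^1\frac{\mathbb P(\zeta\le z)}{z^{5/2}}\,dz\le\frac{320L^2}t,$$

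$$\mathbb E\min\{1,1/\zeta\}=\int_1^\infty\frac{\mathbb P(\zeta\le z)}{z^2}\,dz\le\frac{1536L^2\log t+1}t\le\frac{1537L^3}t.$$

Since $\sum_{t\le m}1/t\le L$, summing over $t$ yields

$$\sum_{j>i}\mathbb E\,\psi(\zeta_j)\le5\big(4\theta L^2e^{\lambda/d}\big)^d+320(\theta L^2)^{3/2}+24\cdot1537\,(\theta L^2)^2\le C\kappa^{3/2}$$

for a universal $C$. For small $c_0$ this is at most $\alpha=\kappa/2$. Now (11) and Lemmas 3 and 5 give $\chi^2\le\alpha/(1-\alpha)\le\kappa$. □

*Proof of Theorem 2:* Take $m=\lceil k/6\rceil\le k/3$. The assumptions on $k$ ensure that the tree of Section 4.1 has at most $k$ leaves, which gives a). Choose $\rho$ so that $\lambda=\frac d2\log\tau$, that is,

$$\rho=\frac{4m\lambda}{\mu n\delta^2}\le\frac{2\log\tau}{3\tau d^2\log^2k}\le\frac12.$$

Then b) follows from (10). Since $L\le\log_2k$ and $e^{\lambda/d}=\sqrt\tau$, we have $\kappa\le\tau^{-1/2}\log^2\tau$. For $\tau_0$ large, Proposition 1 and (3) give c). □

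## 5. The Main Result

**THEOREM 3.** *Fix $B>1$ and $\gamma\in(0,1)$. Let $d\ge2$, $k\ge4$, $d^3k\le n^{1-\gamma}$ and $n\ge n_0(B,\gamma)$. For every model $\mathcal P$ with $\mathcal U(d,k)\subset\mathcal P\subset\mathcal P(d,k)$,*

$$T_n(\mathcal P)\asymp S_n(\mathcal P)\asymp\frac{dk\log n}n,\qquad R_n(\mathcal P)\asymp\frac{dk\log n}n+\frac1{\sqrt n}.$$

*The constants depend only on $B$ and $\gamma$. The estimators $e^{\hat f}$ and $\hat D_n$ attain these rates without knowing $k$ or $Q$.*

*Proof:* Put $v=dk\log n/n$.

*Upper bounds.* On $\mathcal P(d,k)$ some $\pi\in\mathcal T_{d,k}$ has $D_\pi=D$, so (6) gives $\Gamma_n\le Cv$. Also $D\le\log B$. Theorem 1 then gives the upper bounds on $R_n$ and $S_n$.

For detection, reject when $\hat D_n>a/2$. By Markov's inequality and Theorem 1, each error probability is at most a constant times $v/a+(na)^{-1/2}$. Their sum is at most $1/2$ when $a$ is a large multiple of $v$.

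*Lower bounds.* Apply Theorem 2 with $Q=U$ and $\delta=\min\{1/2,1-1/B\}$. The resulting pairs belong to $\mathcal U(d,k)$. For large $n$ we have $\tau\ge\delta^2n^\gamma/\log^2n\ge n^{\gamma/2}$. Hence $D(P\|U)\ge\gamma v/96$ and $\|\mathbb EP^n-U^n\|_{TV}\le1/4$. Lemma 1 bounds all three quantities from below by a constant times $v$.

For the remaining term, let $P_t$ have density $1+t$ on one half of the cube and $1-t$ on the other, so that $D(P_t\|U)=J(t)$. Take $t_0=\delta/2$ and $t_1=t_0+\delta/(2\sqrt n)$. Since $J'(t)\ge t$, the two divergences differ by at least $\delta^2/(4\sqrt n)$. On the other hand,

$$nD(P_{t_1}\|P_{t_0})\le\frac{n(t_1-t_0)^2}{1-t_0^2}\le\frac1{15}.$$

By Pinsker's inequality the two sample laws are within $1/4$ in total variation. The argument of Lemma 1 then gives $R_n\ge c/\sqrt n$. □

**Remark 1.** The lower bound for detection needs both $d\ge2$ and tilted cuts. In fixed dimension, uniformity can be tested against histograms on $k$ unknown axis-parallel rectangles, at total variation distance $\epsilon$, with $\sqrt k\,\epsilon^{-2}$ samples up to logarithms (Diakonikolas et al., 2019). For $B$-bounded pairs, $D(P\|Q)\le2B\|P-Q\|_{TV}$. The axis-parallel detection threshold with uniform reference is therefore at most $k^{1/4}n^{-1/2}$ up to logarithms. This is polynomially smaller than $k/n$ when $k=n^b$ with $2/3<b<1$.

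**Remark 2.** For $Q=U$, the hyperplanes of Section 4.1 are totally ordered inside the cube. Cutting along them in binary search order gives a tree of depth at most $\lceil\log_2k\rceil$. Theorem 3 therefore remains true if the model is restricted to trees of that depth.

## 6. Applications

### 6.1. Distribution-Free Rates under an Approximation Condition

A likelihood ratio need not be exactly piecewise constant. In view of (1), a natural measure of its regularity is the speed at which trees capture the divergence. For $s>0$, let $\mathcal S(d,s)$ be the set of $B$-bounded pairs such that

$$D(P\|Q)-\sup_{\pi\in\mathcal T_{d,j}}D_\pi(P\|Q)\le j^{-s}\qquad\text{for all }j\ge1.$$

Neither distribution is required to have a density.

**THEOREM 4.** *Fix $d\ge2$, $s>0$ and $B>1$. As $n\to\infty$,*

$$R_n(\mathcal S(d,s))\asymp\Big(\frac{\log n}n\Big)^{s/(s+1)}+\frac1{\sqrt n}.$$

*The estimator (5) attains this rate without knowing $s$. The rate is unchanged if $Q=U$ is known.*

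*Proof:* Let $k=\lfloor(n/(d\log n))^{1/(s+1)}\rfloor$. The upper bound follows from Theorem 1 and (6) at this value of $k$.

For the lower bound, use the random pairs from the proof of Theorem 3 with the same $k$. Since $\tau\le n$, they satisfy $D(P\|U)\le dk\log n/n\le k^{-s}$. Their approximation error is thus at most $j^{-s}$ for $j<k$, and it is zero for $j\ge k$. So they belong to $\mathcal S(d,s)$. The pairs $(P_t,U)$ also belong to it, because they need only two leaves and $J(t)\le1$. Both lower bounds of that proof apply. □

### 6.2. Testing Uniformity in Total Variation

In Theorem 2 the slabs fill a vanishing fraction of the cube. With thicker slabs, the same construction gives alternatives that are far from uniform in total variation.

**THEOREM 5.** *Let $k\ge4$ and $0<\epsilon\le1/32$. Consider the distributions $P$ on $[0,1]^d$ with $\|P-U\|_{TV}\ge\epsilon$ whose density lies in $[1/2,3/2]$ and is constant on the cells of some $\pi\in\mathcal T_{d,k}$. Suppose that a test based on $n$ samples distinguishes $U$ from all of them, with error probabilities that sum to at most $1/2$. Then, for a universal $c>0$,*

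$$n\ge\frac{ck}{\epsilon^2\log^2k}\quad\text{if }d=2,\qquad\qquad n\ge\frac{ck}{\epsilon^2}\quad\text{if }d\ge3.$$

*(Proof in Appendix B.)*

For fixed $d$ these bounds are optimal up to logarithmic factors. Indeed, by (2) the unions of leaves have Vapnik–Chervonenkis dimension $O(k\log k)$. Hence $O(k\log k/\epsilon^2)$ samples estimate all their probabilities to within $\epsilon/3$ (Devroye and Lugosi, 2001), and one of these unions attains $\|P-U\|_{TV}$.

### 6.3. Necessity of the Growth Condition

By (2), the complexity conditions $\mathcal M=o(n)$ and $\log\Delta_n^*=o(n)$ of Lugosi and Nobel (1996) hold for $\mathcal T_{d,k_n}$, with $d$ fixed, whenever $k_n\log n/n\to0$. From dimension nine on, no method can estimate the divergence uniformly under a weaker condition on $k_n$.

**THEOREM 6.** *Fix $d\ge9$ and $B>1$. For all large $n$, uniformly in $k\ge3$,*

$$R_n(\mathcal P(d,k))\asymp\min\Big\{1,\frac{k\log n}n\Big\}+\frac1{\sqrt n}.$$

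*In particular, $R_n(\mathcal P(d,k_n))\to0$ if and only if $k_n\log n/n\to0$. (Proof in Appendix C.)*

## 7. Final Remarks

The growth function entered the analysis of partition-based divergence estimates as a sufficient condition for one type of estimator. For hyperplane trees, Theorem 3 shows that the usual bound on it describes the difficulty of the problem itself. In the range of that theorem, neither bias correction nor exact knowledge of a uniform reference improves the order of the error obtained by learning the tree.

The results have three limitations. The upper bounds assume a likelihood ratio bounded away from zero and infinity. The minimization (4) is a search over trees, and no efficient algorithm is claimed. Finally, for fixed $d$ and $k=n^{1-o(1)}$, the exact logarithmic factors are determined only for an arbitrary reference and $d\ge9$. They remain open for the uniform reference and for $2\le d\le8$.

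## A. Proof of Theorem 1

*Proof:* For a function $f$ with $|f|\le\log B$, put $h=f-\log r$ and

$$\varphi_f(x,y)=e^{f(y)}-r(y)-h(x),\qquad \mathcal E(f)=\mathbb E\,\varphi_f(X_1,Y_1)=\int(e^h-1-h)\,dP.$$

Note that $\mathcal E(f)=D-\{\int f\,dP-\int e^fdQ+1\}$, and in particular $\mathcal E(0)=D$. We have $e^h-1-h\ge h^2/(2B^2)$, $|e^f-r|\le B|h|$ and $Q\le BP$. It follows that

$$|\varphi_f|\le\Lambda,\qquad \mathbb E\varphi_f^2\le\Lambda\,\mathcal E(f),\qquad \int(e^f-r)^2dQ\le\Lambda\,\mathcal E(f).\tag{16}$$

*A uniform bound.* Let $E$ denote integration against $P\times Q$, and let $E_N$ denote the average over $Z_i=(X_i,Y_i)$, $i\le N$. We claim that

$$\mathbb E\sup_{k,\ f\in\mathcal G_k}\Big\{E\varphi_f-2E_N\varphi_f-\frac{13\Lambda H_k}N\Big\}\le0.\tag{17}$$

The argument is an offset symmetrization, as in Liang et al. (2015). For $\varphi=\varphi_f$ let $\tilde\varphi=2\varphi-\varphi^2/(2\Lambda)$, so that $|\tilde\varphi|\le\frac52|\varphi|$. By (16),

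$$E\varphi-2E_N\varphi\le2(E-E_N)\varphi-\frac{E\varphi^2}\Lambda=(E-E_N)\tilde\varphi-\frac{(E+E_N)\varphi^2}{2\Lambda}.$$

Introduce an independent sample $Z'_1,\dots,Z'_N$ and independent uniform signs $\sigma_i$. By Jensen's inequality and symmetry, the left side of (17) is at most $N^{-1}\mathbb E\sup_{k,f}\{W_f-13\Lambda H_k\}$, where

$$W_f=\sum_{i\le N}\Big[\sigma_i\big(\tilde\varphi(Z_i')-\tilde\varphi(Z_i)\big)-\frac{\varphi(Z_i)^2+\varphi(Z'_i)^2}{2\Lambda}\Big].$$

Condition on both samples and put $t=1/(13\Lambda)$. Since $\cosh x\le e^{x^2/2}$ and $\frac{25}4t^2\le t/(2\Lambda)$, we have $\mathbb E_\sigma e^{tW_f}\le1$. On the $4N\le2n$ points involved, $\mathcal G_k$ has at most $e^{H_k-k}$ distinct restrictions. Hence

$$\mathbb E_\sigma\exp\Big(t\sup_{k,f}\{W_f-13\Lambda H_k\}\Big)\le\sum_{k\ge1}e^{-k}\le1,$$

and Jensen's inequality proves (17).

*The selected function.* The criterion (4) equals $2E_N\varphi_f+13\Lambda H_k/N$ up to a term that does not depend on $(k,f)$. So (17) gives

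$$\mathbb E\,\mathcal E(\hat f)\le\inf_{k,\ f\in\mathcal G_k}\Big\{2\mathcal E(f)+\frac{13\Lambda H_k}N\Big\}.$$

Given $\pi\in\mathcal A_k$, round $\log(P(A)/Q(A))$ to the nearest grid point on each cell of positive mass. Call the rounding errors $e_A$, so that $|e_A|\le(\log B)/N$. The resulting $f\in\mathcal G_k$ satisfies

$$\mathcal E(f)=D-D_\pi+\sum_AP(A)\big(e^{e_A}-1-e_A\big)\le D-D_\pi+\frac{B\log^2B}{N^2}.$$

Since $H_k\ge1$, we conclude that $\mathbb E\,\mathcal E(\hat f)\le C_B\Gamma_n$. Together with (16), this proves the bound for $e^{\hat f}$.

*The divergence estimate.* Given the first half of the data, $\hat D_n$ is an average of at least $n/2$ independent copies of $\varphi_0-\varphi_{\hat f}$. Each has mean $D-\mathcal E(\hat f)$ and second moment at most $2\Lambda(D+\mathcal E(\hat f))$. Therefore

$$\mathbb E|\hat D_n-D|\le\mathbb E\,\mathcal E(\hat f)+2\sqrt{\frac{\Lambda(D+\mathbb E\,\mathcal E(\hat f))}n}\le2\,\mathbb E\,\mathcal E(\hat f)+\frac\Lambda n+2\sqrt{\frac{\Lambda D}n}.$$

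As $\Gamma_n\ge1/n$, the theorem follows. □

## B. Proof of Theorem 5

*Proof:* Use the construction of Section 4.1 with $Q=U$, $\mu=1$, $m=\lceil k/6\rceil$, $\rho=1/2$ and $\delta=16\epsilon$. Every slab has mass $w=1/(8m)$, so $\|P-U\|_{TV}=\epsilon$ and $\lambda=32n\epsilon^2/m$. By (3), it suffices to show that $\chi^2\le1/4$ when $n$ is below the stated bounds.

For $d=2$, Proposition 1 gives this as soon as $\lambda L^2$ is below a universal constant. This is the first claim.

For $d\ge3$ it is enough to treat $d=3$, since additional uniform coordinates carry no information. We take the weights $a_s=1/((s+1)(s+2))$, so that $\beta_t\le C\log^2(2t)$, and we exploit a cancellation in $G$.

Let $h=\mathbb I_{[0,1/2)}-\mathbb I_{[1/2,1)}$ and $\phi(z)=\int h(x)h(x+z)\,dx$. Since $Q$ is uniform, $g_i(u,y)=h((y-\ell_i(u))/\rho)$, and

$$G_{ij}=\frac14\int_I\phi\Big(\frac{\ell_i(u)-\ell'_j(u)}\rho\Big)\,du.$$

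The function $\phi$ vanishes outside $(-1,1)$, is bounded by one, and has integral zero. It therefore has a primitive that vanishes outside $(-1,1)$ and is bounded by one.

Suppose that $\zeta_i>1$ and $G_{ij}\ne0$. By (13), one slope of $\ell_i-\ell'_j$ is at least $\zeta_i/12$ in absolute value. Integrating along that coordinate leaves only boundary terms, so

$$|G_{ij}|\le\frac3{\zeta_i}\sum_F\nu_F\{u:|\ell_i(u)-\ell'_j(u)|<1/2\}.$$

Here $F$ runs over the four sides of $I$, and $\nu_F$ is the uniform distribution on $F$. By (8), each $u$ is counted for at most one $j$. Hence $\sum_j|G_{ij}|\le12/\zeta_i$ whenever $\zeta_i>1$.

The slabs of each family are disjoint, so all absolute row and column sums of $G$ are at most one. Thus $G$ has operator norm at most one, and $\sum_jG_{ij}^2\le144\min\{1,\zeta_i^{-2}\}$. For $\lambda\le1/12$, (11) and Lemma 2 give

$$1+\chi^2\le\mathbb E\prod_{i=1}^m\big(1+288\lambda^2\min\{1,\zeta_i^{-2}\}\big).$$

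Finally, Lemma 4 with $d=3$ yields

$$\mathbb E\big[\min\{1,\zeta_{i+t}^{-2}\}\mid\mathcal F_i\big]=\int_1^\infty\frac{2\,\mathbb P(\zeta_{i+t}\le z\mid\mathcal F_i)}{z^3}\,dz\le\frac{768\,\beta_t^3\log t+1}{t^2}.$$

The sum of these bounds over $t$ is at most a universal constant. Lemma 3 therefore applies with $\alpha=C\lambda^2$, and $\chi^2\le1/4$ once $\lambda$ is below a universal constant. □

## C. Proof of Theorem 6

*Proof:* The upper bound follows from Theorem 1, (6) and $D\le\log B$. The lower bound $c/\sqrt n$ was obtained with two leaves in the proof of Theorem 3. For the other term we use independent slabs, and we avoid the cost of their crossings by the classical lifting to quadratic monomials (Cover, 1965).

Let $Q$ be uniform on $\Omega=[0,1]^2\times[0,4]$, and set

$$m=\Big\lfloor\frac{k-1}2\Big\rfloor,\quad \rho=\min\Big\{\frac1{32m},\frac{\log n}n\Big\},\quad w=\frac\rho4,\quad \delta=\frac12\min\Big\{\frac12,1-\frac1B\Big\}.$$

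Let $h$ be as in Appendix B and put $h_\rho(x)=h(x/\rho)$. For $(a,b)$ uniform on $[0,1]\times[0,1]^2$, define $g(u,y)=h_\rho(y-a-b\cdot u)$. Its support in $\Omega$ is a slab $A$ with $Q(A)=w$.

*One slab.* We claim that for every measurable $f$ on $\Omega$ with $|f|\le1$,

$$\mathbb E\Big(\frac1w\int gf\,dQ\Big)^2\le10\rho^2.\tag{18}$$

Extend $f$ by zero and put $F(a,b)=\iint f(u,y)h_\rho(y-a-b\cdot u)\,du\,dy$. The quantity in parentheses is $F/\rho$. With the kernel $e^{-2\pi i\omega a}$, the Fourier transform of $F$ in $a$ is $\widehat{h_\rho}(-\omega)\,\widehat f(-\omega b,\omega)$. Since $\int h=0$, we have $|\widehat{h_\rho}(\omega)|\le\frac\pi2\rho^2|\omega|$. Plancherel's theorem and the substitution $\eta=-\omega b$ give

$$\int_{\mathbb R^3}F^2=\iint\frac{|\widehat{h_\rho}(\omega)|^2}{\omega^2}\,|\widehat f(\eta,\omega)|^2\,d\eta\,d\omega\le\frac{\pi^2\rho^4}4\int f^2\le10\rho^4.$$

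This proves (18).

*The alternative.* Take $m$ independent copies $(g_j,A_j)$ and independent uniform signs $\sigma_j$. Define

$$\Phi=\sum_{j=1}^m\sigma_jg_j\,\mathbb I_{\Omega\setminus(A_1\cup\dots\cup A_{j-1})},\qquad \bar\Phi=\int\Phi\,dQ,\qquad r=1+\delta(\Phi-\bar\Phi).$$

Then $|\Phi|\le1$, and $r$ defines a $B$-bounded pair with $r\in[1/2,3/2]$.

Map $\Omega$ injectively into $\mathbb R^9\subset\mathbb R^d$ by the nine monomials of degree one and two. For affine $\ell$, the set $\{s\le\ell\le t\}$ equals $\{(\ell-s)(\ell-t)\le0\}$, so it is the preimage of a closed halfspace. Cutting off the two halves of $A_1$, then those of $A_2$, and so on, gives a tree with $2m+1\le k$ leaves on which $r$ is constant almost everywhere. The image of the pair thus belongs to $\mathcal P(d,k)$.

*Indistinguishability.* Fix $f$ with $|f|\le1$. We can write $\int\Phi f\,dQ=w\sum_j\sigma_jZ_j$, where $|Z_j|\le1$ and the $Z_j$ do not depend on the signs. By (18), the conditional second moment of $Z_j$ given the earlier slabs is at most $10\rho^2$.

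Let $\lambda=2n\delta^2w\le(\log n)/32$. Since $\cosh(\lambda z)\le1+e^\lambda z^2$ for $|z|\le1$, successive conditioning gives

$$\mathbb E\exp\Big(\lambda\sum_j\sigma_jZ_j\Big)\le(1+10\rho^2e^\lambda)^m\le\exp\big(n^{-31/32}\log n\big).$$

For an independent copy $\Phi'$, take $f=(\Phi'-\bar\Phi')/2$. Then $\int rr'dQ=1+2\delta^2\int\Phi f\,dQ$, and (3) shows that $\chi^2\to0$ uniformly in $k$.

*Size of the divergence.* The variance of $\Phi$ under $Q$ is $V=Q(\bigcup_jA_j)-\bar\Phi^2\le mw$. A fixed point lies in $A$ with probability at most $\rho$, so $\mathbb E\,Q(A_i\cap A_j)\le w\rho$ for $i\ne j$. Taking $f=1$ above gives $\mathbb E\bar\Phi^2\le10m\rho^2w^2$. Hence

$$\mathbb E(mw-V)\le\tfrac12m^2w\rho+10m\rho^2w^2\le\frac{mw}{32}.$$

By Markov's inequality, $V\ge mw/2$ with probability at least $15/16$. Since $x\log x-x+1\ge(x-1)^2/3$ on $[1/2,3/2]$, on this event

$$D(P\|Q)\ge\frac{\delta^2m\rho}{24}\ge c\min\Big\{1,\frac{k\log n}n\Big\}.$$

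Conditioning on the event changes $\mathbb EP^n$ by at most $1/16$ in total variation. Lemma 1 then applies for all large $n$. □
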